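# CONSISTENT ESTIMATION IN THE CENTERED CYCLE EXPONENTIAL RANDOM GRAPH MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a dense Exponential Random Graph Model can look like an Erdős–Rényi graph in the cut metric and still have arbitrarily many parameters which are all estimable from one observation. The statistics are the edge count and the centered cycle counts of lengths $3,\dots,d$, scaled so that each has an effect of order one on a single edge. Here $d\ge4$ is even and the last coefficient is negative. On this whole half space, with no high temperature assumption, the edge density stays away from $0$ and $1$ and the pseudo-likelihood estimator is consistent at a polynomial rate. So is the maximum likelihood estimator over any compact convex set containing the true parameter. The pseudo-likelihood estimator attains the optimal rate $1/n$ when the normalized centered adjacency matrix has bounded norm, and this is proved to happen on an open set of weak couplings.

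## 1. Introduction

A basic question about Exponential Random Graph Models (ERGM) is whether their parameters can be recovered from the one network that is observed. For dense graphs the asymptotic theory has been discouraging. In the usual scaling, a model with positive interactions is close in the cut metric to an Erdős–Rényi graph or a mixture of them ([BBS], [CD]), and for many parameter values the graph is nearly empty or nearly complete ([H], [SPRH]).

Mukherjee showed that the cut metric does not decide the question (see also [MX]).

**Theorem.** [M, Theorem 2.3] *In the two star model with positive two star parameter, away from the critical point, explicit functions of the edge count and the degree variance are consistent for both parameters.*

Remark 2.2 of [M] points out that the errors are of order $n^{-1/2}$, although there are about $n^2/2$ edge variables. For larger subgraphs the signal is weaker still. The usual scaling gives weight $n^{2-k}$ to a $k$-cycle. Under an Erdős–Rényi law the centered count with this weight has standard deviation of order $n^{2-k/2}$ (see [J]), which is bounded for $k\ge4$. This paper studies the much larger weight $n^{1-k/2}$.

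### 1.1. Definition of the centered cycle model

Let $N=\binom n2$. Encode a simple graph on $[n]$ by $y\in\{-1,1\}^N$, with $y_e=1$ if the pair $e$ is an edge. Set
$$m:=\frac1N\sum_e y_e,\qquad X_{ij}:=\frac{y_{ij}-m}{\sqrt n}\quad(i\ne j),\qquad X_{ii}:=0 .$$
Fix an even integer $d\ge4$, and let
$$T_1:=\sum_e y_e,\qquad T_k:=\frac n{2k}\operatorname{Tr}X^k\quad(3\le k\le d).$$
There is no $T_2$, as $\operatorname{Tr}X^2=(n-1)(1-m^2)$ depends only on the edge count. The model is
$$\mathbb P_\theta(y):=\frac{e^{\theta\cdot T(y)}}{Z_n(\theta)},\qquad \theta=(\theta_1,\theta_3,\dots,\theta_d)\in\Theta:=\{\theta_d<0\}.$$

Thus $T_k$ is a centered homomorphism count of the $k$-cycle. For example,
$$T_3=n^{-1/2}\sum_{i<j<l}(y_{ij}-m)(y_{jl}-m)(y_{li}-m).$$
Each $T_k$ is a polynomial of degree at most $k$ in the edge indicators, invariant under relabeling. The model is therefore a linear subfamily, depending on $n$, of the ordinary ERGM generated by the graphs with at most $d$ edges.

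Related models on sign matrices have been studied in physics, where they are reported to have glassy phases ([CKPR], [HMS]). The approach of [M], which first finds the limiting behavior of the model, is thus not expected to extend to all of $\Theta$.

The closest general results on estimation from one sample start with Chatterjee [C]. He proved consistency of Besag's pseudo-likelihood estimator [B] at low temperature, for one parameter quadratic Hamiltonians with bounded operator norm. Several parameters are treated in [GM] and [DDDK] for Ising models with bounded row sums, and two parameters in [CSW] for spin glasses. For random graphs, [SS] gives rates under quantitative control of the dependence between edges. In the usual dense scaling, [MSW] studies joint estimation with cubic statistics, and [LLL] obtains a likelihood expansion whose leading Fisher information has rank one. None of these results covers the present model, whose Hamiltonian has degree $d$ and has no a priori bound of order one on its interactions.

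### 1.2. Main results of this paper

Theorem 2.1 shows that for every $\theta\in\Theta$ the graph is close in the cut metric to an Erdős–Rényi graph, with density bounded away from $0$ and $1$. Theorem 2.2 shows that, nevertheless, no nontrivial linear combination of the cycle change statistics is nearly constant across pairs. This is the main step, and it is proved without determining the phases of the model.

Theorem 2.3 deduces that all $d-1$ parameters are consistently estimable throughout $\Theta$. Theorem 2.4 gives the rate $1/n$ under a condition on $\|X\|$ which can be checked from the data, together with a matching lower bound.

Section 2 states the theorems and proves the last two. Section 3 studies the conditional law of the edges at one vertex and proves Theorem 2.2. Section 4 proves Theorem 2.1 and the estimates used in sections 2 and 3. Two technical lemmas are proved in the appendix.

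## 2. Definitions and statement of results

Fix a compact convex set $\Theta_0\subset\Theta$. Positive constants $c,C$ may change from line to line. They depend only on $d$, $\Theta_0$, and quantities declared fixed. Throughout $n$ is large, and all asymptotic statements are uniform over $\theta\in\Theta_0$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. For $a=(a_1,a_3,\dots,a_d)$, write $a^\circ:=(a_3,\dots,a_d)$ for the cycle part.

**Definition 2.1.** Let $y^e$ be $y$ with coordinate $e$ flipped, and let
$$\partial_eF(y):=\tfrac12y_e\,[F(y)-F(y^e)],$$
which does not depend on $y_e$. The change statistics, local fields and conditional variances are
$$g_e:=\partial_eT=(1,g_e^\circ),\qquad h_e:=\theta\cdot g_e,\qquad s_e:=1-\tanh^2h_e .$$
Also set
$$\ell:=(\sqrt n\log n)^{1/(d-1)},\qquad \omega:=\ell^{(d-4)/2}.$$

Given the other coordinates, $y_e$ has mean $\tanh h_e$. Hence for any $F$, and any $u$ not depending on $y_e$,
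$$\mathbb E[u\,(y_e-\tanh h_e)F]=\mathbb E[u\,s_e\,\partial_eF].\tag{2.1}$$

**Theorem 2.1.**

(a) *With probability tending to one, $|m|\le1-c$ and $\|X\|\le C\ell$. Also $\mathbb E|h_e|\le C$.*

(b) *For every $\kappa>0$ there are $\beta,R>0$, depending only on $\kappa$ and $d$, such that $\mathbb P_\theta(\|X\|>R)\le2e^{-2n}$ for all $\theta$ in the weak coupling domain*
$$\Theta_w(\kappa):=\{\theta:\ 0<-\theta_d\le\beta,\ \ |\theta_k|\le\kappa|\theta_d|\ \text{ for }3\le k<d\}.$$

The cut distance from the graph to the constant $(1+m)/2$ is at most $\|X\|/\sqrt n+1/n$. By part (a) it tends to zero in probability.

**Theorem 2.2.**

(a) *For every $\gamma>0$ there is $\tau>0$ such that, with probability tending to one, no interval of length $\tau$ contains more than $\gamma n$ eigenvalues of $X$.*

(b) *With probability tending to one, simultaneously for all unit vectors $a^\circ$ and all $t\in\mathbb R$,*
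$$\#\{e:\ |a^\circ\cdot g_e^\circ-t|\ge c\}\ge cN .$$

**Remark 2.1.** Taking $a^\circ=\theta^\circ/|\theta^\circ|$ shows that the conditional log odds $2h_e$ vary by order one across pairs.

The space $\Theta$ also contains points of phase coexistence. Take $d=4$ and $\theta_1=\theta_3=0$. Since $Z_n\ge1$ and $T_4\ge(n-1)^2(1-m^2)^2/8$, for sufficiently negative $\theta_4$ one has $|m|\ge1/2$ with probability tending to one. The two signs of $m$ are equally likely.

**Definition 2.2.** The pseudo-likelihood estimator $\hat\theta$ maximizes the concave function
$$PL(\vartheta):=\sum_e\big[y_e\,\vartheta\cdot g_e-\log\cosh(\vartheta\cdot g_e)\big],\qquad\vartheta\in\mathbb R^{d-1}.$$
This is a logistic regression, and does not involve $Z_n$. Let $\tilde\theta$ be a maximizer of the likelihood over $\Theta_0$.

**Theorem 2.3.** *With probability tending to one, $\hat\theta$ exists and is unique. Further,*
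$$|\hat\theta^\circ-\theta^\circ|+\frac{|\hat\theta_1-\theta_1|}\omega=O_p\Big(\frac{\ell^{d-3}}n\Big),\qquad
|\tilde\theta^\circ-\theta^\circ|+\frac{|\tilde\theta_1-\theta_1|}\omega=O_p\Big(\frac{\ell^{(d-2)/2}\sqrt{\log n}}n\Big).$$

In particular, for every even $d\ge4$ the errors have the following orders.

| | cycle coefficients | edge coefficient |
|---|---|---|
| pseudo-likelihood | $o_p(n^{-1/2})$ | $o_p(n^{-1/4})$ |
| maximum likelihood | $o_p(n^{-3/4})$ | $o_p(n^{-1/2})$ |

For the model with edges, triangles and four-cycles, all four errors are $O_p(n^{-5/6}\log n)$.

**Theorem 2.4.**

(a) *For every fixed $R$,*
$$|\hat\theta-\theta|\,1\{\|X\|\le R\}=O_p(1/n).$$
*In particular, $|\hat\theta-\theta|=O_p(1/n)$ if $\Theta_0\subset\Theta_w(\kappa)$.*

(b) *For every nonempty open $U\subset\Theta$ and every coordinate $k$ there is $c>0$ such that every estimator $\check\theta_k$ satisfies*
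$$\sup_{\theta\in U}\mathbb P_\theta(|\check\theta_k-\theta_k|\ge c/n)\ge1/4 .$$

The proofs use the following lemma, which is proved in section 4. Put
$$S:=\nabla PL(\theta)=\sum_eg_e(y_e-\tanh h_e),\qquad I(a):=\mathbb E\sum_es_e(a\cdot g_e)^2 .$$

**Lemma 2.1.**

(a) $\mathbb E|g_e^\circ|\le C\omega$ *and* $\mathbb E[s_e|g_e^\circ|^2]\le C\omega^2$.

(b) *For all $a$,* $\ \mathbb E(a\cdot S)^2\le C\ell^{d-2}\big(I(a)+n^2|a^\circ|^2\big)+|a|^2$.

(c) *Fix $R$. Then $\sum_e|g_e|^2\le Cn^2$ on $\{\|X\|\le R\}$, and $\mathbb E\big[|S|^21\{\|X\|\le R\}\big]\le Cn^2$.*

*Proof of Theorem 2.3.* For $\lambda\ge1$ let $\|a\|_\lambda:=|a^\circ|+|a_1|/\lambda$. Fix $M\ge1$. Suppose that the event of Theorem 2.2(b) holds, with $c\le1/2$, and that
$$\sum_e|h_e|\le MN,\qquad\sum_e|g_e^\circ|\le M\lambda N.\tag{2.2}$$
Then there is $c_M>0$ such that for every $a$,
$$\#\{e:\ |h_e|\le1/c_M,\ \ |a\cdot g_e|\ge c_M\|a\|_\lambda\}\ge c_MN.\tag{2.3}$$

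To see this, take $\|a\|_\lambda=1$. If $|a^\circ|\ge1/(16M)$, Theorem 2.2(b) gives $cN$ pairs with $|a\cdot g_e|\ge c/(16M)$. Otherwise $|a_1|\ge\lambda/2$. At least half of the pairs have $|g_e^\circ|\le2M\lambda$, and for these $|a\cdot g_e|\ge3/8$. In either case, discard the at most $cN/2$ pairs with $|h_e|>2M/c$.

Take $\lambda=\omega$. By Theorem 2.1(a) and Lemma 2.1(a), (2.2) holds with probability at least $1-C/M$.

- *Pseudo-likelihood.* The quantity $\log\cosh(h+z)-\log\cosh h-z\tanh h$ is nonnegative. For bounded $h$ it is at least a constant times $\min(z^2,1)$. So (2.3) gives, for $\|a\|_\lambda=r\le1$,
$$PL(\theta+a)-PL(\theta)\le r\big(\lambda|S_1|+|S^\circ|\big)-c_M'\,r^2n^2.\tag{2.4}$$
Parts (a) and (b) of Lemma 2.1 give
$$\mathbb E\big(\omega|S_1|+|S^\circ|\big)\le Cn\ell^{d-3}.\tag{2.5}$$
By (2.3) the vectors $g_e$ span $\mathbb R^{d-1}$, so $PL$ is strictly concave. If the right side of (2.4) is negative, a unique maximizer therefore exists and satisfies $\|\hat\theta-\theta\|_\omega<r$. Taking $r$ to be a large multiple of $\ell^{d-3}/n$ proves the first bound.

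- *Maximum likelihood.* For large $M$, (2.3) has probability at least $1/2$, and so $I(a)\ge cn^2\|a\|_\omega^2$. Lemma 2.1(b) then gives $\mathbb E(a\cdot S)^2\le C\ell^{d-2}I(a)$. By (2.1), $\operatorname{Cov}(a\cdot S,a\cdot T)=I(a)$. Thus by Cauchy–Schwarz,
$$\operatorname{Var}_\theta(a\cdot T)\ge cn^2\ell^{2-d}\|a\|_\omega^2 .$$
This is a lower bound on the Hessian of $\log Z_n$ on the convex set $\Theta_0$. Hence for $\vartheta\in\Theta_0$,
$$\mathbb E_\theta\sqrt{\frac{\mathbb P_\vartheta(y)}{\mathbb P_\theta(y)}}=\frac{Z_n((\theta+\vartheta)/2)}{\sqrt{Z_n(\theta)Z_n(\vartheta)}}\le\exp\big(-cn^2\ell^{2-d}\|\vartheta-\theta\|_\omega^2\big).$$
Since $\operatorname{Tr}X^2\le n$, one has $|T|\le Cn^{d/2+1}$, and the log likelihood has a Lipschitz constant of this order. Take an $n^{-d}$-net of $\Theta_0$ with at most $n^C$ points. The net point nearest to $\tilde\theta$ has likelihood ratio at least $1/e$ with respect to $\theta$. Markov's inequality and a union bound over the net prove the second bound. $\square$

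*Proof of Theorem 2.4.* (a) On $\{\|X\|\le R\}$, Lemma 2.1(c) allows $\lambda=1$ in (2.2), and gives $|S|=O_p(n)$. The first claim follows from (2.4), and the second then follows from Theorem 2.1(b).

(b) Fix a closed segment in $U$ parallel to the $k$th axis. Near it $|\log Z_n|\le Cn^2$, by (4.2) and (4.3) below. By convexity, the derivative of $\log Z_n$ along the segment increases by at most $Cn^2$. So on some subsegment of length $\varepsilon/n$ it increases by at most $C\varepsilon n$.

The symmetrized relative entropy between the laws at the two endpoints is the product of this length and this increase, and so is at most $C\varepsilon^2$. For small $\varepsilon$, Pinsker's inequality bounds their total variation distance by $1/2$. At one of the endpoints, any estimator therefore errs by at least $\varepsilon/(2n)$ with probability at least $1/4$. $\square$

**Remark 2.2.** The rates of Theorem 2.3 are not claimed to be sharp. The polynomial loss from $1/n$ comes from possible large eigenvalues of $X$, and whether these occur at strong coupling is left open. Limiting distributions of the estimators, and subgraphs other than cycles, are not treated here.

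## 3. The conditional law of one row

### 3.1. Change statistics

Let $\|\cdot\|_p$ be the Schatten $p$-norm. For $e=\{i,j\}$, let $E_e$ be the matrix with ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Put $\bar E:=N^{-1}\sum_eE_e$ and $D_e:=E_e-\bar E$. Then
$$X=\frac1{\sqrt n}\sum_ey_eD_e,\qquad\|\bar E\|=\frac2n,\qquad\|\bar E\|_2\le\|\bar E\|_1=\frac4n,\qquad\Big\|\sum_ew_eD_e\Big\|_2\le\sqrt2\,|w| .$$
An expression $\operatorname{Tr}(U_1A_1\cdots U_rA_r)$ will be called a *word* with letters $A_1,\dots,A_r$. For $r\ge2$,
$$|\operatorname{Tr}(U_1A_1\cdots U_rA_r)|\le\prod_j\|U_j\|\,\|A_j\|_2.\tag{3.1}$$

Define
$$L:=1+\|X\|,\qquad\xi_i:=1+(X^d)_{ii},\qquad\xi_{\{i,j\}}:=\xi_i+\xi_j,\qquad\xi_*:=\max_i\xi_i,\qquad z:=X\mathbf 1 .$$
By the spectral theorem and Hölder's inequality,
$$|(X^\alpha)_{uv}|\le\max(\xi_u,\xi_v)^{\alpha/d},\qquad0\le\alpha\le d.\tag{3.2}$$
With $V(x):=\sum_{k\ge3}\theta_kx^k/k$, the Hamiltonian is
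$$H:=\theta\cdot T=\theta_1Nm+\frac n2\operatorname{Tr}V(X).$$

The first lemma is proved in section 4.

**Lemma 3.1.** *For suitable $c,C$, the event*
$$\mathcal G:=\{\operatorname{Tr}X^d\le Cn,\ \ |m|\le1-c,\ \ L\le C\ell,\ \ \xi_*\le C\log n\}$$
*has probability at least $1-n^{-d-7}$.*

The second lemma is deterministic.

**Lemma 3.2.** *Fix $C_0$, and suppose that $\operatorname{Tr}X^d\le C_0n$ and $|a^\circ|\le C_0$. Let*
$$q(x):=\sum_{k\ge3}a_kx^{k-1},\qquad b_i(x):=\sum_{k\ge3}a_k\sum_{\alpha+\beta=k-2}(X^\alpha)_{ii}\,x^\beta,\qquad\mu(q):=\frac{\sqrt n}2\operatorname{Tr}(q(X)\bar E).$$
*Then for $e=\{i,j\}$,*
$$a^\circ\cdot g_e^\circ=\sqrt n\,q(X)_{ij}-\mu(q)-y_e\,b_i(X)_{jj}+\epsilon_{ij},\tag{3.3}$$
*where*
$$|b_i(X)_{jj}|+|\epsilon_{ij}|\le C\xi_e^{1-2/d},\qquad\sum_{j\ne i}|\epsilon_{ij}|\le C\xi_i\,n^{1-2/d}.$$

*Proof.* Note that $L\le Cn^{1/d}$ and $\sum_j\xi_j\le Cn$. Substitute $X(y^e)=X-2y_eD_e/\sqrt n$ into $T_k$ and expand. The terms linear in $D_e$ give the first two terms of (3.3). Every other term is a word with $r\ge2$ letters $D_e$, total degree at most $d-r$ in $X$, and coefficient $O(n^{1-r/2})$.

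By (3.1), replacing $D_e$ by $E_e$ in these words costs $O(L^{d-2}/n)=O(n^{-2/d})$. After the replacement, the words with $r=2$ contribute
$$-y_e\sum_ka_k\sum_{\alpha+\beta=k-2}\big[(X^\alpha)_{ii}(X^\beta)_{jj}+(X^\alpha)_{ij}(X^\beta)_{ij}\big].$$
Those with $r\ge3$ contribute $O(n^{-1/2}\xi_e^{1-2/d})$, by (3.2). The stated bounds follow from (3.2) and $\sum_j|(X^\alpha)_{ij}(X^\beta)_{ij}|\le L^{d-2}$. $\square$

### 3.2. Small ball lemma

For a vertex $i$, call $\sigma:=(y_{ij})_{j\ne i}$ its *row*. Let $x:=(\sigma-m\mathbf 1)/\sqrt n$, and let $W$ be $X$ with row and column $i$ deleted. Once the pairs not containing $i$ are fixed, $m$ takes at most $n$ values, and each value determines $W$.

**Definition 3.1.** The vertex $i$ is *$M$-regular* if $\mathcal G$ holds, $\xi_i\le M$, and $|z_i|\le n^{1/3}$.

On $\mathcal G$ one has $\sum_i\xi_i\le Cn$ and $|z|^2\le nL^2\le Cn^{3/2}$. So at most $Cn/M+o(n)$ vertices fail to be $M$-regular.

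A small ball estimate for independent signs does not transfer to a row by a density bound, since the density can be as large as $e^{Cn}$ with $C$ large. The next lemma resamples a fraction $\varepsilon$ of the row instead. This costs $O(\varepsilon n)$ in energy. If the row is confined near a subspace of codimension of order $n$, it gains a much larger multiple of $\varepsilon n$ in entropy. Small ball estimates are also used to bound the pseudo-likelihood Hessian in [CSW].

**Lemma 3.3.** *For all fixed $M,\gamma>0$ there is $\eta>0$ with the following property. Fix $i$, the values of $y_e$ for $e\not\ni i$, and a value of $m$. Let $A$ be a set of rows, each of which gives this value of $m$ and makes $i$ an $M$-regular vertex. Suppose that an orthogonal projection $P$ of rank at least $\gamma n$ satisfies*
$$|P(\sigma-\sigma'')|\le\eta\sqrt n\quad\text{for all }\sigma,\sigma''\in A.$$
*Then the probability of $A$, given $(y_e)_{e\not\ni i}$, is at most $e^{-\eta n}$.*

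*Proof.* Assume that $A$ is nonempty. Let $\nu$ be the law of $n-1$ independent signs with mean $m$. For $\varepsilon\in(0,1/2]$, let $Q$ be the Markov kernel which resamples each coordinate from its marginal under $\nu$, independently with probability $\varepsilon$. It is reversible for $\nu$.

Regard $H$ as a function of the row, and put $F:=H-\log\nu$. Fix $\sigma\in A$. In this proof $\mathbb E$ is expectation over $\sigma'\sim Q(\sigma,\cdot)$. Since $|m|\le1-c$, each $\sigma'_j$ has variance in $[c\varepsilon,4\varepsilon]$.

- *Energy.* There is $C_1$, not depending on $\varepsilon$, such that for fixed $\varepsilon$ and large $n$,
$$\mathbb EF(\sigma')\ge F(\sigma)-C_1\varepsilon n.\tag{3.4}$$

  The terms $\theta_1T_1$ and $\log\nu$ change by $O(\varepsilon n)$ in expectation, so it remains to treat $n\operatorname{Tr}V(X)$. Let $X_1$ be obtained from $X$ by replacing $x$ with $x':=(\sigma'-m\mathbf 1)/\sqrt n$ in row and column $i$. The centered matrix of the new graph is $X_1-\Delta\bar E/\sqrt n$, where $\Delta:=\sum_j(\sigma_j'-\sigma_j)$. Here
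$$\mathbb E|\Delta|\le\sqrt n\,|z_i|+\sqrt n\le2n^{5/6}.$$
By the mean value theorem, this recentering changes $n\operatorname{Tr}V$ by at most $CL^{d-1}|\Delta|/\sqrt n\le C|\Delta|\log n$, which has expectation $o(n)$.

  To compare $X_1$ with $X$, put $p_\alpha:=x^\top W^\alpha x$ and $G(t):=1-\sum_{\alpha\ge0}p_\alpha t^{\alpha+2}$. The Schur complement formula gives the power series identities
$$\sum_{k\ge0}(X^k)_{ii}\,t^k=\frac1{G(t)},\qquad\sum_{k\ge1}\frac{\operatorname{Tr}X^k-\operatorname{Tr}W^k}k\,t^k=-\log G(t).$$
By the first identity and $\xi_i\le M$, the numbers $p_0,\dots,p_{d-2}$ are bounded. By the second, $\operatorname{Tr}V(X)-\operatorname{Tr}V(W)$ is a polynomial in them with bounded coefficients. The same polynomial in $p'_\alpha:=x'^\top W^\alpha x'$ equals $\operatorname{Tr}V(X_1)-\operatorname{Tr}V(W)$.

  Now $x'=(1-\varepsilon)x+\zeta/\sqrt n$, where $\zeta:=\sigma'-\mathbb E\sigma'$ has independent, centered, bounded coordinates. Let $\alpha\le d-2$. Since $\operatorname{Tr}|W|^\alpha\le Cn$, one has $\mathbb Ep'_\alpha=p_\alpha+O(\varepsilon)$. For each fixed $r$, the inequalities of Hoeffding and Hanson–Wright (see [RV]) give
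$$\|v\cdot\zeta\|_{L^r}\le C|v|,\qquad\|\zeta^\top U\zeta-\mathbb E\zeta^\top U\zeta\|_{L^r}\le C\|U\|_2$$
for any vector $v$ and matrix $U$. Hence $\|p'_\alpha-\mathbb Ep'_\alpha\|_{L^r}\le CL^{d-2}/\sqrt n$, which is $o(1)$ on $\mathcal G$. Thus $\mathbb E\operatorname{Tr}V(X_1)=\operatorname{Tr}V(X)+O(\varepsilon)+o(1)$, proving (3.4).

- *Entropy.* Let $v:=P\zeta$. Then
$$c\gamma\varepsilon n\le\mathbb E|v|^2=\mathbb E[v\cdot(\sigma'-\sigma)]\le4\varepsilon n .$$
Every $\sigma''\in A$ satisfies $v\cdot(\sigma'-\sigma'')\ge v\cdot(\sigma'-\sigma)-\eta\sqrt n\,|v|$. Under $Q(\sigma',\cdot)$ the coordinates flip independently, each with probability at most $\varepsilon$. So for $t>0$, Chernoff's bound gives
$$-\log Q(\sigma',A)\ge t\,v\cdot(\sigma'-\sigma)-t\eta\sqrt n\,|v|-\varepsilon\sum_j\big(e^{2t|v_j|}-1\big).$$
The rows of $P$ have norm at most one. Hence $\mathbb Ev_j^2\le4\varepsilon$, and $\mathbb Ee^{4t|v_j|}\le2e^{8t^2}$ by Hoeffding's lemma. Using $e^u-1\le ue^u$ and Cauchy–Schwarz,
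$$-\mathbb E\log Q(\sigma',A)\ge\big(tc\gamma\varepsilon-2t\eta\sqrt\varepsilon-6te^{4t^2}\varepsilon^{3/2}\big)n .$$
Choose $t$ with $tc\gamma=C_1+3$. Next choose $\varepsilon$ with $6te^{4t^2}\sqrt\varepsilon\le1$, and then $\eta\le\varepsilon$ with $2t\eta\le\sqrt\varepsilon$. The right side is now at least $(C_1+1)\varepsilon n$.

By reversibility, $\nu(\sigma')Q(\sigma',A)=\sum_{\sigma\in A}\nu(\sigma)Q(\sigma,\sigma')$. Jensen's inequality and the two bounds therefore give
$$\sum_{\sigma'}e^{H(\sigma')}=\sum_{\sigma\in A}\nu(\sigma)\sum_{\sigma'}Q(\sigma,\sigma')\frac{e^{F(\sigma')}}{Q(\sigma',A)}\ge e^{\varepsilon n}\sum_{\sigma\in A}e^{H(\sigma)}.\qquad\square$$

### 3.3. Proof of Theorem 2.2

*Proof of part (a).* The passage from a small ball estimate to an eigenvalue count follows an argument for Wigner matrices in [ESY].

Choose $M$ so that on $\mathcal G$ at most $\gamma n/2$ vertices are not $M$-regular. Take $\eta$ from Lemma 3.3 for $(M,\gamma/2)$, and $\tau>0$ with $16\tau^2/\eta^2\le\gamma/2$. It suffices to consider the $O(\sqrt n)$ intervals $J=[t-\tau,t+\tau]$ with $t\in\tau\mathbb Z$ and $|t|\le2\sqrt n$.

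For a vertex $i$, let $P$ be the spectral projection of $W$ for $J$. Apply Lemma 3.3, with a union bound over $i$, $m$ and $J$. With probability tending to one, $\mathcal G$ holds and $|Px|>\eta/2$ whenever $i$ is $M$-regular and $\operatorname{rank}P\ge\gamma n/2$.

On this event, suppose that the spectral projection $\Pi$ of $X$ for some $J$ has rank greater than $\gamma n$. By interlacing, $\operatorname{rank}P\ge\gamma n/2$ for every $i$. Let $i$ be $M$-regular with $\Pi_{ii}>0$, and let $v$ be the $i$th column of $\Pi$, normalized to unit length. Then $v_i^2=\Pi_{ii}$ and $|(X-t)v|\le\tau$.

Deleting coordinate $i$ gives $|(W-t)v_{-i}+v_ix|\le\tau$, and applying $P$ gives $|v_i||Px|\le2\tau$. Hence $\Pi_{ii}\le\gamma/2$. Summing over all vertices gives $\operatorname{Tr}\Pi\le\gamma n$, a contradiction. $\square$

Let $\mathcal G'$ be the intersection of $\mathcal G$ with the event of part (a) for $\gamma=1/d$. Write $\operatorname{off}(U)$ for the matrix $U$ with its diagonal set to zero.

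**Proposition 3.1.** *Let $\mathcal B$ be a fixed compact set of nonconstant real polynomials of degree at most $d-2$. There is $\gamma>0$ such that on $\mathcal G'$, for all $b\in\mathcal B$, at least $\gamma n$ singular values of $\operatorname{off}(b(X))$ are at least $\gamma$.*

*Proof.* Otherwise there is a sequence of graphs in $\mathcal G'$ with $n\to\infty$, and polynomials $b_n\in\mathcal B$, such that all but $o(n)$ of these singular values are $o(1)$. Put
$$R_1:=\big(b_n(X)-\sqrt{-1}\,\big)^{-1},\qquad R_2:=\big(\operatorname{diag}b_n(X)-\sqrt{-1}\,\big)^{-1}=\operatorname{diag}(r_1,\dots,r_n).$$
Both are contractions, and $R_2-R_1=R_1\operatorname{off}(b_n(X))R_2$. So $\|R_1-R_2\|_4^4=o(n)$. Since $R_1$ commutes with $X$,
$$\sum_{i,j}X_{ij}^2|r_i-r_j|^2=\|XR_2-R_2X\|_2^2\le4\|X\|_4^2\,\|R_1-R_2\|_4^2=o(n).$$
On $\mathcal G$ one has $X_{ij}^2\ge c/n$ for all $i\ne j$. Thus $\sum_i|r_i-\bar r|^2=o(n)$, where $\bar r$ is the average of the $r_i$, and therefore $\|R_1-\bar r\|_2^2=o(n)$.

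Pass to a subsequence along which $\bar r$ converges, $b_n\to b\in\mathcal B$, and the empirical spectral law of $X$ converges weakly to a probability measure. Under this measure $b$ is almost surely constant, so the measure is supported on at most $d-2$ points. But by the definition of $\mathcal G'$ each point has mass at most $1/d$, a contradiction. $\square$

*Proof of part (b).* Choose $M$ so that on $\mathcal G$ at least half of the vertices are $M$-regular. For such a vertex $i$ and a unit vector $a^\circ$, consider the polynomial $b=b_i$ of Lemma 3.2. Its leading term is $a_kx^{k-2}$, where $k\ge3$ is the largest index with $a_k\neq0$. It depends continuously on $a^\circ$ and on the numbers $(X^\alpha)_{ii}\in[-M,M]$, $\alpha\ge1$. So it lies in a fixed compact set $\mathcal B$ of nonconstant polynomials.

Take $\gamma$ from Proposition 3.1, and $\eta$ from Lemma 3.3 for $(M,\gamma/4)$. For small $\delta>0$, call $i$ *bad* if $\mathcal G'$ holds, $i$ is $M$-regular, and for some unit $a^\circ$ and some $t$,
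$$|a^\circ\cdot g_{ij}^\circ-t|<\delta\quad\text{for all but at most }\delta n\text{ indices }j.$$
It suffices to show that $i$ is bad with exponentially small probability. Indeed, on $\mathcal G'$ with no bad vertex, every $(a^\circ,t)$ has at least $\delta n^2/4$ pairs with $|a^\circ\cdot g_e^\circ-t|\ge\delta$.

Condition on the pairs not containing $i$. For each row making $i$ bad, choose one such $(a^\circ,t)$, and put $B:=\operatorname{off}(b(W))$. The difference between $b(X)$ and $b(W)$, the latter padded with zeros, has bounded rank and norm $O(L^{d-2})=o(n)$. So this difference and its diagonal both have trace norm $o(n)$. Consequently:

- at least $\gamma n/2$ singular values of $B$ are at least $\gamma/2$;
- $\sum_{j\ne i}|b(X)_{jj}-b(W)_{jj}|=o(n)$.

By induction on $k$,
$$\big((X^{k-1})_{ji}\big)_{j\ne i}=\sum_{\alpha+\beta=k-2}(X^\alpha)_{ii}\,W^\beta x .$$
Thus (3.3) becomes
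$$(a^\circ\cdot g^\circ_{ij})_{j\ne i}=B\sigma-m\,b(W)\mathbf 1-\mu(q)\mathbf 1+\epsilon',\qquad\sum_j|\epsilon'_j|=o(n).$$
Hence there is a set $\mathcal J$, omitting at most $2\delta n$ indices, on which the coordinates of $B\sigma-m\,b(W)\mathbf 1$ are within $2\delta$ of a common value. Let $\Pi_{\mathcal J}$ be the orthogonal projection onto the vectors supported on $\mathcal J$ with sum zero. Then
$$\big|\Pi_{\mathcal J}\big(B\sigma-m\,b(W)\mathbf 1\big)\big|\le2\delta\sqrt n.\tag{3.5}$$

Classify the bad rows by $m$, by $\mathcal J$, and by the grid cube of side $n^{-2}$ containing the coefficients of $b$. There are at most $n^Ce^{n\operatorname{Ent}(2\delta)}$ classes, where $\operatorname{Ent}$ is the binary entropy.

In a given class, fix the polynomial $b$ of one member. With this $b$, every member satisfies (3.5) with $3\delta$ in place of $2\delta$. So any two members satisfy
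$$|\Pi_{\mathcal J}B(\sigma-\sigma'')|\le6\delta\sqrt n .$$
The projection $\Pi_{\mathcal J}$ has corank at most $2\delta n+1$. Thus for small $\delta$, at least $\gamma n/4$ singular values of $\Pi_{\mathcal J}B$ are at least $\gamma/2$. The projection $P$ onto the corresponding right singular vectors satisfies $|P(\sigma-\sigma'')|\le12\delta\sqrt n/\gamma$.

Take $\delta$ so small that also $12\delta/\gamma\le\eta$ and $\operatorname{Ent}(2\delta)\le\eta/2$. By Lemma 3.3 each class has conditional probability at most $e^{-\eta n}$. Hence $i$ is bad with probability at most $n^Ce^{-\eta n/2}$. $\square$

## 4. The two domains

This section proves Lemma 3.1, Theorem 2.1 and Lemma 2.1. Of the lemmas in section 3, it uses only the deterministic Lemma 3.2.

For a function $F$ of the graph, let $K^F$ be the symmetric $N\times N$ matrix with entries $\partial_e\partial_fF$. Its diagonal is zero. The next lemma is needed in both domains, and is proved in the appendix.

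**Lemma 4.1.** *Let $F=n\operatorname{Tr}\phi(X)$, with $\phi$ fixed.*

(a) *If $\phi\in C_c^\infty(\mathbb R)$, then $\|K^F\|\le C$. If $\phi$ is a polynomial of degree at most $d$, then $\|K^F\|\le CL^{d-2}$.*

(b) *In the polynomial case, if $\operatorname{Tr}X^d\le C_0n$ with $C_0$ fixed, then*
$$|K^F_{ef}|\le C\xi_*^{1-2/d},\qquad\sum_f(K^F_{ef})^2\le C\xi_*^4L^{d-4}.$$

### 4.1. The whole parameter space: $\theta\in\Theta$

The conditional law of $y_e$ gives
$$\mathbb P(y_eh_e\le-t)\le e^{-2t},\qquad t>0.\tag{4.1}$$

*Proof of Lemma 3.1.* The proof has three steps.

- *Energy and edge density.* Since $V(x)\le Cx^2-cx^d$,
$$H\le|\theta_1|N+CN(1-m^2)-cn\operatorname{Tr}X^d.\tag{4.2}$$
To bound $Z_n$ from below, consider independent signs, each equal to the sign of $\theta_1$ (to $1$ if $\theta_1=0$) with probability $1-\varepsilon$. Centering at $m$ instead of the true mean changes $X$ by a matrix whose norm tends to zero in every $L^r$. So Wigner's moment theorem gives $\limsup n^{-1}\mathbb E\operatorname{Tr}(X^2+X^d)\le C\varepsilon$ for these signs. For small fixed $\varepsilon$, the Gibbs variational inequality then gives
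$$\log Z_n\ge N\big(|\theta_1|+\operatorname{Ent}(\varepsilon)-C\varepsilon\big)\ge N(|\theta_1|+c).\tag{4.3}$$
There are $2^N$ graphs, and at most $2e^{N\operatorname{Ent}(\delta)}$ of them have $|m|\ge1-2\delta$. Comparing (4.2) with (4.3) shows that, with probability at least $1-e^{-cn^2}$,
$$\operatorname{Tr}X^d\le Cn,\qquad|m|\le1-c.\tag{4.4}$$
By (4.1), it remains to deduce the other two bounds from (4.4) and $\min_ey_eh_e\ge-(d+10)\log n$.

- *A bound at each vertex.* Let $\mu:=\mu(V')$, so that $|\mu|\le CL^{d-1}/\sqrt n$. Lemma 3.2 gives
$$h_{ij}=\sqrt n\,V'(X)_{ij}-\mu+O\big(\xi_{\{i,j\}}^{1-2/d}\big).\tag{4.5}$$
Since $y_e-m=y_e(1-my_e)$ and $1-my_e\in[c,2]$,
$$(y_e-m)h_e\ge c|h_e|-3(y_eh_e)_-.\tag{4.6}$$
Multiply (4.5) by $y_{ij}-m=\sqrt nX_{ij}$ and sum over $j\ne i$. This gives
$$c\sum_j|h_{ij}|\le Cn\log n+n\,(XV'(X))_{ii}+|\mu|\sqrt n\,|z_i|+Cn\xi_i^{1-2/d}.$$
As $xV'(x)\le C-cx^d$, the last term can be absorbed, and
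$$\frac1n\sum_j|h_{ij}|+\xi_i\le C\log n+C|\mu|\frac{|z_i|}{\sqrt n}.\tag{4.7}$$
Note also that $|z_i|\le2\sqrt n$.

- *The largest eigenvalue.* Put $\Lambda:=\sqrt nL^{d-1}$. It suffices to prove $\Lambda\le Cn\log n$. Indeed, this gives $L\le C\ell$ and $|\mu|\le C\log n$, and then $\xi_*\le C\log n$ by (4.7).

  Assume then that $\Lambda\ge n\log n$, so that $\xi_*\le C\Lambda/n$ by (4.7). Let $v$ be a unit eigenvector of $X$ with eigenvalue $\lambda$, where $|\lambda|=\|X\|$. Then $v_i^2\le\xi_*/\lambda^d\le C/(L\sqrt n)$. Since $|z|\le L\sqrt n$ and $L\le Cn^{1/4}$,
$$\sum_iv_i^2|z_i|\le C(L\sqrt n)^{1/2}=o(\sqrt n).$$
So (4.7) gives
$$\Big|\sum_{i\ne j}v_iv_jh_{ij}\Big|\le\sum_iv_i^2\sum_j|h_{ij}|\le Cn\log n+o(\Lambda).\tag{4.8}$$

  On the other hand, $n\xi_*^{1-2/d}$ and $\sqrt n\,\xi_*$ are both $o(\Lambda)$. So by (4.5) and (3.2),
$$\sum_{i\ne j}v_iv_jh_{ij}=\sqrt n\,V'(\lambda)-\mu\,(\mathbf 1\cdot v)^2+o(\Lambda).$$
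Both $\sqrt n|V'(\lambda)|$ and $\sqrt n\|V'(X)\|$ equal $(1+o(1))|\theta_d|\Lambda$. Also
$$\mu=\frac{\mathbf 1^\top V'(X)\mathbf 1-\operatorname{Tr}V'(X)}{\sqrt n\,(n-1)},\qquad|\operatorname{Tr}V'(X)|\le Cn,$$
so that $n|\mu|\le(1+o(1))|\theta_d|\Lambda$.

  Finally, $\mathbf 1^\top X\mathbf 1=0$ and $\lambda$ has maximal modulus, which forces $(\mathbf 1\cdot v)^2\le n/2$. The left side of (4.8) is therefore at least $(\frac12-o(1))|\theta_d|\Lambda$. Hence $\Lambda\le Cn\log n$. $\square$

*Proof of Theorem 2.1(a).* Only the bound on $\mathbb E|h_e|$ remains. On the event (4.4), formula (4.5) and $\sum_e(y_e-m)=0$ give
$$\sum_e(y_e-m)h_e=\frac n2\operatorname{Tr}(XV'(X))+O(n^2)\le Cn^2 .$$
By (4.6), on this event $c\sum_e|h_e|\le Cn^2+3\sum_e(y_eh_e)_-$. By (4.1), $\mathbb E(y_eh_e)_-\le1/2$. The complement of (4.4) is negligible because $|h_e|\le Cn^{d/2+1}$. All the $h_e$ have the same law, so $\mathbb E|h_e|\le C$. $\square$

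*Proof of Lemma 2.1.* (a) Let $3\le k<d$, and work on $\mathcal G$. In (3.3), $\mu(q)$ is the average of $\sqrt n\,q(X)_{ij}$ over pairs, so subtracting it lowers the sum of squares. Since $2k-2\le2d-4$ and $\xi_e\le2L^d$,
$$\sum_e(\partial_eT_k)^2\le Cn\operatorname{Tr}X^{2k-2}+C\sum_e\xi_e^{2-4/d}\le Cn^2L^{d-4}\le Cn^2\omega^2 .$$
The complement of $\mathcal G$ is negligible, so $\mathbb E(\partial_eT_k)^2\le C\omega^2$. The remaining coordinate $\partial_eT_d$ is a bounded linear combination of these, of $1$, and of $h_e$. The claim follows from $\mathbb E|h_e|\le C$ and $s_eh_e^2\le1$.

(b) The first step is the one in [C, Lemma 1.2]. Put
$$F:=a\cdot T,\qquad S_a:=a\cdot S,\qquad u_e:=\partial_eF,\qquad w_e:=s_eu_e,\qquad t_e:=\tanh h_e .$$
By (2.1),
$$\mathbb ES_a^2=\mathbb E\sum_ew_e\,\partial_eS_a.\tag{4.9}$$
The product rule $\partial_e(FG)=F\partial_eG+G\partial_eF-2y_e\partial_eF\,\partial_eG$ gives
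$$\partial_eS_a-u_e=\sum_fK^F_{ef}(y_f-t_f)-\sum_fu_f\,\partial_et_f+2y_e\sum_fK^F_{ef}\,\partial_et_f .$$
Flipping $e$ changes $h_f$ by $-2y_eK^H_{ef}$. So $|\partial_et_f|\le|K^H_{ef}|$, and by Taylor's theorem
$$|\partial_et_f-s_fK^H_{ef}|\le Cs_f(K^H_{ef})^2e^{4|K^H_{ef}|}.$$
The matrix with entries $(K^H_{ef})^2$ has norm at most its largest row sum. Lemma 4.1 therefore gives, whenever $\operatorname{Tr}X^d\le C_0n$,
$$\big|(\partial_eS_a-u_e)_e\big|\le C\,\Gamma\,\big(n|a^\circ|+|w|\big),\qquad\Gamma:=L^{d-2}+\xi_*^4\exp\big(C\xi_*^{1-2/d}\big)L^{d-4}.\tag{4.10}$$

On $\mathcal G$ the factor multiplying $L^{d-4}$ is $n^{o(1)}$, so $\Gamma\le C\ell^{d-2}$. Also $|w|^2\le\sum_es_eu_e^2$. Hence $\mathcal G$ contributes at most $C\ell^{d-2}(I(a)+n^2|a^\circ|^2)$ to (4.9). The sum in (4.9) is always $O(|a|^2n^{d+6})$, so the complement of $\mathcal G$ contributes at most $|a|^2$.

(c) Let $|a|=1$. On $\{\|X\|\le R+2\}$, formulas (3.3) and (4.10) give
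$$|u|\le Cn,\qquad\max_e|u_e|\le C\sqrt n,\qquad|(\partial_eS_a)_e|\le Cn.\tag{4.11}$$
This proves the first claim.

For the second, let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-R,R]$ and to $1$ outside $[-R-1,R+1]$. Put $\chi:=(1-\operatorname{Tr}\phi(X))_+$. Then $\chi=1$ if $\|X\|\le R$, and $\chi(y)=\chi(y^e)=0$ for all $e$ if $\|X\|>R+2$. By Taylor's theorem,
$$|\partial_e\chi|\le n^{-1/2}|\operatorname{Tr}(\phi'(X)D_e)|+C/n,$$
so that $\sum_e(\partial_e\chi)^2\le C$. Also
$$\partial_e(S_a\chi^2)=\chi(y^e)^2\,\partial_eS_a+S_a\,\partial_e(\chi^2),\qquad|\partial_e(\chi^2)|\le2\chi|\partial_e\chi|+2(\partial_e\chi)^2 .$$
By (2.1) and (4.11),
$$\mathbb E[S_a^2\chi^2]=\mathbb E\sum_ew_e\,\partial_e(S_a\chi^2)\le Cn^2+Cn\,\mathbb E|S_a\chi|+C\sqrt n\,\mathbb E|S_a| .$$
By (2.5), which uses only parts (a) and (b), $\mathbb E|S_a|\le Cn^{3/2}$. Cauchy–Schwarz now gives $\mathbb E[S_a^2\chi^2]\le Cn^2$. $\square$

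### 4.2. Weak coupling domain: $\theta\in\Theta_w(\kappa)$

The next lemma follows from the spectral gap bound of [AJKPV]. A short proof by the method of [BCDP] is included in the appendix.

**Lemma 4.2.** *There is an absolute constant $\beta_0>0$ such that if $\pi\propto e^F$ on $\{-1,1\}^N$ and $\|K^F(y)\|\le\beta_0$ for all $y$, then $\operatorname{Var}_\pi(a\cdot y)\le2|a|^2$ for all $a\in\mathbb R^N$.*

*Proof of Theorem 2.1(b).* Choose $R\ge12$, depending on $\kappa$ and $d$, so that $V(x)\le0$ for $|x|\ge R$. Fix $\phi\in C_c^\infty$ with $0\le\phi\le1$ and $\phi=1$ on $[-R,R]$. Let $\tilde H$ and $\tilde{\mathbb P}$ be the Hamiltonian and the law obtained by replacing $V$ with $\phi V$. Then $H\le\tilde H$, with equality when $\|X\|\le R$. Hence
$$\mathbb P_\theta(\|X\|>R)\le\tilde{\mathbb P}(\|X\|>R).$$

By Lemma 4.1(a), $\|K^{\tilde H}\|\le\beta_0$ if $\beta$ is small enough in terms of $\kappa$ and $d$. Adding a linear function to $\tilde H$ leaves $K^{\tilde H}$ unchanged, so Lemma 4.2 applies to every linear tilt of $\tilde{\mathbb P}$. Integrating twice gives
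$$\log\tilde{\mathbb E}\,e^{a\cdot(y-\tilde{\mathbb E}y)}\le|a|^2 .$$

By symmetry all $y_e$ have the same mean, so $\tilde{\mathbb E}X=0$. For a unit vector $v$, one has $v^\top Xv=a\cdot y$ with $|a|^2\le2/n$. Thus $\tilde{\mathbb P}(|v^\top Xv|>6)\le2e^{-9n/2}$. A union bound over a $1/4$-net of the sphere with at most $9^n$ points gives $\tilde{\mathbb P}(\|X\|>12)\le2e^{-2n}$. $\square$

## References

[AJKPV] N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong, Universality of spectral independence with applications to fast mixing in spin glasses. Proceedings of SODA, 2024.

[B] J. Besag, Statistical analysis of non-lattice data. The Statistician 24: 179–195, 1975.

[BBS] S. Bhamidi, G. Bresler and A. Sly, Mixing time of exponential random graphs. Ann. Appl. Probab. 21: 2146–2170, 2011.

[BCDP] A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta, Spectral gap estimates for interacting particle systems via a Bochner-type identity. J. Funct. Anal. 232: 222–258, 2006.

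[C] S. Chatterjee, Estimation in spin glasses: a first step. Ann. Statist. 35: 1931–1946, 2007.

[CD] S. Chatterjee and P. Diaconis, Estimating and understanding exponential random graph models. Ann. Statist. 41: 2428–2461, 2013.

[CKPR] L. F. Cugliandolo, J. Kurchan, G. Parisi and F. Ritort, Matrix models as solvable glass models. Phys. Rev. Lett. 74: 1012–1015, 1995.

[CSW] W.-K. Chen, A. Sen and Q. Wu, Joint parameter estimations for spin glasses. Preprint, 2024.

[DDDK] Y. Dagan, C. Daskalakis, N. Dikkala and A. V. Kandiros, Learning Ising models from one or multiple samples. Proceedings of STOC, 2021.

[ESY] L. Erdős, B. Schlein and H.-T. Yau, Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices. Ann. Probab. 37: 815–852, 2009.

[GM] P. Ghosal and S. Mukherjee, Joint estimation of parameters in Ising model. Ann. Statist. 48: 785–810, 2020.

[H] M. Handcock, Assessing degeneracy in statistical models of social networks. Working Paper 39, CSSS, University of Washington, 2003.

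[HMS] S. A. Hartnoll, E. A. Mazenc and Z. D. Shi, Topological order in matrix Ising models. arXiv:1908.07058.

[J] S. Janson, Orthogonal decompositions and functional limit theorems for random graph statistics. Mem. Amer. Math. Soc. 111, 1994.

[LLL] H.-L. Liu, S.-H. Liu and D. Lu, Fluctuations of subgraph counts in exponential random graphs. arXiv:2610.28078.

[M] S. Mukherjee, Consistent estimation in the two star exponential random graph model. arXiv:1310.4526, 2013 version.

[MSW] S. Mukherjee, A. Sen and Q. Wu, Joint parameters estimation in cubic tensor model. arXiv:2607.29619.

[MX] S. Mukherjee and Y. Xu, Statistics of the two star ERGM. Bernoulli 29, 2023.

[RV] M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration. Electron. Commun. Probab. 18, 2013.

[SPRH] T. A. B. Snijders, P. Pattison, G. Robins and M. Handcock, New specifications for exponential random graph models. Sociological Methodology 36: 99–153, 2006.

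[SS] J. R. Stewart and M. Schweinberger, Pseudo-likelihood-based M-estimation of random graphs with dependent edges and parameter vectors of increasing dimension. arXiv:2012.07167.

## 5. Appendix

*Proof of Lemma 4.1.* (a) Let $2\le r\le6$, and let $Z$ be symmetric with $\|Z-X\|\le1$. The $r$th differential of $\operatorname{Tr}\phi$ at $Z$, in directions $A_1,\dots,A_r$, is a sum or integral of words with these letters in some order. The words can be normalized so that all $\|U_j\|\le1$, and the coefficients then have total variation at most $\Lambda$, where:

- for a polynomial, $\Lambda=CL^{d-2}$, by the product rule;
- for $\phi\in C_c^\infty$, $\Lambda=C\int(1+|t|)^6|\hat\phi(t)|\,dt$, by Fourier inversion and Duhamel's formula.

Extend $F$ to real $y$ through $X=n^{-1/2}\sum_ey_eD_e$. For $e\ne f$, the entry $K^F_{ef}$ is the average of $\partial^2F/\partial y_e\partial y_f$ as these two coordinates range over $[-1,1]^2$. Taylor expansion about $y$ and (3.1) give
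$$K^F_{ef}=\sum_{\alpha+\beta\le3}c_{\alpha\beta}\,y_e^\alpha y_f^\beta\,n^{-(\alpha+\beta)/2}\,M^{\alpha\beta}_{ef}+O(\Lambda n^{-2}).$$
Here the $c_{\alpha\beta}$ are absolute constants, and $M^{\alpha\beta}_{ef}$ is the differential of order $r=\alpha+\beta+2$ at $X$, applied to $\alpha+1$ copies of $D_e$ and $\beta+1$ copies of $D_f$.

The matrix of remainders has norm $O(\Lambda)$, and so does the diagonal of each $M^{\alpha\beta}$. It therefore suffices to show that a single word, viewed as a matrix indexed by $(e,f)$, has norm $O(n^{r/2-1})$. Let $P_e$ be the projection onto the two coordinates in $e$.

- For $r=2$, this follows from (3.1) and $\|\sum_ew_eD_e\|_2\le\sqrt2|w|$.

- For $r=3$, by transposing assume that $D_f$ occurs once. Applying the matrix to a unit vector $w$ replaces $D_f$ by $\sum_fw_fD_f$. Replacing $D_e$ by $E_e$ then changes each coordinate by $O(1/n)$. After this, coordinate $e$ has the form $\operatorname{Tr}(E_eUE_eG)$, with $\|U\|\le1$ and $\|G\|_2\le\sqrt2$. It is $O(\|P_eGP_e\|_2)$, and
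$$\sum_e\|P_eGP_e\|_2^2\le n\|G\|_2^2 .$$
So the norm is $O(\sqrt n)$.

- For $r\ge4$, replacing $D_e,D_f$ by $E_e,E_f$ changes each entry by $O(1/n)$, and the norm by $O(n)$. Since both letters occur, the new word is at most $\|P_eUP_f\|_2\|P_fU'P_e\|_2$ in absolute value, for two fixed contractions $U,U'$. Now $\sum_f\|P_eUP_f\|_2^2\le2n$, and the same holds for the sum over $e$. So all absolute row and column sums are at most $2n$, and the norm is $O(n)$.

(b) Expanding the polynomial shows that $K^F_{ef}$ is a sum of boundedly many words in which both $D_e$ and $D_f$ occur. Each has $r\ge2$ letters, total degree at most $d-r$ in $X$, and coefficient $O(n^{1-r/2})$. The bound on the entries follows from (3.1) and (3.2), as in Lemma 3.2.

For the row sums, note that if $\alpha+\beta\le d-2$, then at most one of $2\alpha,2\beta$ exceeds $d$. Hence
$$(X^{2\alpha})_{uu}(X^{2\beta})_{vv}\le\xi_*^2L^{d-4}.\tag{5.1}$$
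Substitute $D_e=E_e-\bar E$ and $D_f=E_f-\bar E$, and expand each word into products of matrix entries. There are three cases.

- The word has no letter $\bar E$. Choose a maximal cyclic run of letters $E_f$. Its two ends give factors $(X^\alpha)_{uk}(X^\beta)_{k'v}$, with $u,v\in e$ and $k,k'\in f$. By (3.2), the product of the other factors is at most $\xi_*$. If $k\ne k'$, the sum over $f$ of the squared product of the two end factors is bounded by twice (5.1). If $k=k'$, it is bounded by $n$ times (5.1). In that case the run has length at least two, so $r\ge3$ and the squared coefficient is $O(1/n)$.

- The word has exactly one letter $\bar E$. Then each product contains a factor $(X^\alpha\bar EX^\beta)_{uv}$. By (5.1) this is $O(\xi_*L^{(d-4)/2}/n)$, and the product of the other factors is at most $\xi_*$.

- The word has at least two letters $\bar E$. By (3.1) it is $O(L^{d-2}/n^2)=O(1/n)$.

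In each case the sum of squares over $f$ is $O(\xi_*^4L^{d-4})$. $\square$

*Proof of Lemma 4.2.* Define
$$c_e(y):=\frac{\pi(y^e)}{\pi(y)+\pi(y^e)},\qquad\nabla_eG(y):=G(y^e)-G(y),\qquad\mathcal LG:=\sum_ec_e\nabla_eG .$$
The generator $\mathcal L$ is reversible and irreducible, with Dirichlet form
$$\mathcal E(G)=\frac12\,\mathbb E\sum_ec_e(\nabla_eG)^2=\mathbb E\sum_e(c_e\nabla_eG)^2 .$$

Fix $e\ne f$, and put $\rho:=\pi c_ec_f$ and $k:=y_ey_fK^F_{ef}$. Let $\bar\rho$ be the geometric mean of $\rho$ over the four configurations which agree with $y$ outside $\{e,f\}$. Since $\pi c_e$ does not depend on $y_e$,
$$\log\frac{\rho(y^e)}{\rho(y)}=\log\frac{c_f(y^e)}{c_f(y)}=4k(1-c_f)+O(k^2).$$
Applying this along the sides of the square of four configurations gives
$$1-\bar\rho/\rho=-k(3-2c_e-2c_f)+O(k^2).$$
As a matrix in $(e,f)$ with zero diagonal, this has norm at most $7\beta_0+C\beta_0^2$, which is at most $1/2$ for small $\beta_0$.

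The sum of $\nabla_eG\,\nabla_fG$ over the four configurations equals $16(\partial_e\partial_fG)^2\ge0$. Therefore
$$\mathbb E(\mathcal LG)^2\ge\mathcal E(G)+\mathbb E\sum_{e\ne f}\Big(1-\frac{\bar\rho}\rho\Big)(c_e\nabla_eG)(c_f\nabla_fG)\ge\frac12\mathcal E(G).$$
Applied to eigenfunctions, this shows that the spectral gap is at least $1/2$, so that $\operatorname{Var}G\le2\mathcal E(G)$. Finally $\mathbb Ec_e\le1/2$, and so $\mathcal E(a\cdot y)\le|a|^2$. $\square$
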